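# A Short Convergence Proof for Nonmonotone Trust Region Methods with Curvilinear Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the theorem of Xiao and Zhou that the gradients generated by their nonmonotone trust region method with curvilinear path tend to zero. The assumptions are among theirs: a compact level set, monotone paths with sufficient model decrease, bounded model matrices, steps bounded by a multiple of the approximate gradient, and gradient errors that vanish if the steps do. The objective need only be continuously differentiable. One telescoping inequality replaces the usual backward induction, and neither convergence of the function values nor a separate lim inf theorem is needed.

*AMS(MOS) Subject Classifications:* 65K05, 65K10

*Key words:* Unconstrained optimization, nonmonotone trust region method, curvilinear path, global convergence.

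## 1. Introduction

This paper concerns the problem

$$(P)\qquad \min f(x),\qquad x\in R^n,$$

with $f$ continuously differentiable.

Xiao and Zhou [11] proposed a nonmonotone trust region method with curvilinear path (NTRCP) for $(P)$, extending the monotone method of Bulteau and Vial [2]; see also [4]. A trial value may be compared with the largest of the last $M+1$ function values. Their main result [11, Theorem 3.1] is that, under the assumptions recalled below, the approximate gradients $g_k$ tend to zero.

The established proof has three stages. A backward induction due to Grippo, Lampariello and Lucidi [6] shows that the steps tend to zero and that the function values converge. An estimate of the reduction ratio then gives $\liminf\|g_k\|=0$. A further argument, omitted in [11], turns the lim inf into a limit. Ahookhosh and Ghaderi [1, Theorem 11] write out this last stage for a related method, using two interlaced subsequences and a second ratio estimate. The backward induction remains in use for general nonmonotone descent methods [7, Lemma 3.7].

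We start instead from the fact that the accepted radius $\delta_k$ grows by at most a fixed factor per iteration. It gives directly

$$\sum_k \delta_k\min_{k-M\le j\le k}\|g_j\|<\infty, \tag{1.1}$$

and the theorem follows from (1.1) by a single contradiction.

The ingredients have precedents. Dai [3] sums the decrease over blocks of iterations for a nonmonotone line search. His argument for $g_k\to0$ uses exact Lipschitz gradients and a lower bound on the step sizes, which are not available here. Ding, Tran and Vicente [5] use bounded growth of the step size over the memory window to construct merit functions for direct search. Bounding the distance travelled while the gradient is large is the argument of Thomas [10], and the final contradiction on the radius is classical; see [8]. The contribution here is to combine these ideas through (1.1), which holds before anything is known about the accuracy of $g_k$.

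Section 2 describes the algorithm. Section 3 proves the main theorem and then derives the statements of [11] about limit points. For the second order statement, the curvature assumption is required at every radius (see Remark 3.2).

As in [11], the vector norm is arbitrary and the matrix norm is consistent with it. We fix $\kappa>0$ such that $|u^Tv|\le\kappa\|u\|\|v\|$ for all $u,v$.

## 2. General NTRCP Algorithm

At the iterate $x_k$, let $f_k=f(x_k)$, let $g_k$ approximate $\nabla f(x_k)$, and let $B_k$ be a symmetric matrix. The model and the reference value are

$$\phi_k(w)=f_k+g_k^Tw+\tfrac12w^TB_kw,\qquad F_k=\max\{f_j:\ \max\{0,k-M\}\le j\le k\}.$$

A path $p_k:[0,\infty)\to R^n$ with $p_k(0)=0$ is given, and $\Gamma^k$ is the closure of its image. We keep the numbering of the assumptions in [11], listing only the parts that we use.

**A1.** $p_k$ is continuous.

**A2.** $\|p_k(t)\|$ increases strictly with $t$. As $t\to\infty$, either $p_k(t)$ converges or $\|p_k(t)\|\to\infty$.

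**A3.** $\phi_k(p_k(t))$ decreases strictly with $t$.

Put $\ell_k=\sup\{\|w\|:w\in\Gamma^k\}$, which may be infinite. For $\delta>0$, let $w_k(\delta)$ solve

$$(SP)\qquad \min\{\phi_k(w):\ w\in\Gamma^k,\ \|w\|\le\delta\},$$

and let $P_k(\delta)=f_k-\phi_k(w_k(\delta))>0$ be the predicted reduction. As in the analysis of [11], trial steps are taken to solve $(SP)$. Remark 3.1 treats approximate solutions.

**Algorithm 2.1 (NTRCP)**

*Data:* $x_0\in R^n$, $0<\Delta_0\le\bar\Delta$, $\mu\in(0,1)$, $\gamma>0$, $\gamma_2>1$, and an integer $M\ge0$. Start with $k=0$.

*Step 1.* Obtain $g_k$, and stop if $g_k=0$. Otherwise obtain $B_k$ and the path, and put $\delta=\min\{\Delta_k,\ell_k\}$.

*Step 2.* Accept $w=w_k(\delta)$ if

$$f_k-f(x_k+w)\ge\mu P_k(\delta), \tag{2.1}$$

or if $M>0$ and

$$f(x_k+w)\le F_k-\gamma\delta\|g_k\|. \tag{2.2}$$

Otherwise replace $\delta$ by a smaller positive number and repeat Step 2.

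*Step 3.* Put $\delta_k=\delta$, $s_k=w$ and $x_{k+1}=x_k+s_k$. Choose $\Delta_{k+1}$ with

$$\delta_k\le\Delta_{k+1}\le\min\{\gamma_2\delta_k,\bar\Delta\}. \tag{2.3}$$

Increase $k$ by one and return to Step 1.

*Remark 2.1.* This contains Algorithm 2.2 of [11]. The test there is $[f_k-f(x_k+w)]/P_k(\delta)\ge\min\{\mu,\mu_k\}$, where $\mu_k=\mu$ if $M=0$, and

$$\mu_k=[\gamma\delta\|g_k\|-(F_k-f_k)]/P_k(\delta)$$

if $M>0$. Multiplying by $P_k(\delta)$ gives the test in Step 2. The particular rule used in [11] to reduce a rejected radius plays no role.

## 3. Convergence Analysis

We consider an infinite sequence $\{x_k\}$ generated by Algorithm 2.1. Thus $g_k\ne0$ and $\delta_k>0$ for all $k$. Let $\Omega_0=\{x:f(x)\le f_0\}$. In the remaining assumptions, $c_1,c_2,c_3,\sigma_1$ are positive and independent of $k$.

**A5.** $P_k(\delta)\ge c_1\|g_k\|\min\{\delta,\ c_2\|g_k\|,\ \|g_k\|/\|B_k\|\}$ for every $\delta>0$. The last entry is omitted if $B_k=0$.

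**A6.** $\|s_k\|\le c_3\|g_k\|$.

**A7.** $\|B_k\|\le\sigma_1$.

Assumption A4 of [11] is not needed. The first lemma collects what we use about the path.

**Lemma 3.1.** *Under* A1–A3 *and* A5–A7, *there are $a,\tau>0$ such that, for every $k$,*

(i) *$\|w_k(\delta)\|=\delta$ if $0<\delta\le\ell_k$; in particular, $\delta_k=\|s_k\|\le c_3\|g_k\|$;*

(ii) *$P_k(\delta)\ge a\delta\|g_k\|$ if $0<\delta\le c_3\|g_k\|$;*

(iii) *$\ell_k\ge\tau\|g_k\|$.*

*Proof.* By A1 and A2, $\Gamma^k$ contains exactly one point of each norm $\delta\le\ell_k$. By A3, $\phi_k$ decreases strictly as that norm grows. This gives (i).

Let $b=\min\{c_2,1/\sigma_1\}$. By A5 and A7, $P_k(\delta)\ge c_1\|g_k\|\min\{\delta,b\|g_k\|\}$, which gives (ii) with $a=c_1\min\{1,b/c_3\}$. For $w=w_k(b\|g_k\|)$ it also gives

$$c_1b\|g_k\|^2\le f_k-\phi_k(w)\le\kappa(1+\sigma_1b)\|g_k\|\,\|w\|,$$

and (iii) follows because $\|w\|\le\ell_k$. Q.E.D.

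The next lemma is the key estimate. For $k\ge M$, write

$$G_k=\min_{k-M\le j\le k}\|g_j\|.$$

**Lemma 3.2.** *Let $f$ be bounded below, and let* A1–A3 *and* A5–A7 *hold. Then $\{x_k\}\subset\Omega_0$,*

$$\sum_{k\ge M}\delta_kG_k<\infty,\qquad\text{and}\qquad\delta_k\to0.$$

*Proof.* Put $c=\min\{\mu a,\gamma\}$. By Lemma 3.1(i) and (ii), either acceptance test implies

$$f_{j+1}\le F_j-c\,\delta_j\|g_j\|. \tag{3.1}$$

Hence $\{F_j\}$ is nonincreasing, and $f_j\le F_j\le f_0$.

Let $k\ge M$ and $k-M\le j\le k$. By (2.3), each accepted radius is at most $\gamma_2$ times the preceding one, so $\delta_j\ge\gamma_2^{-M}\delta_k$. Also $F_j\le F_{k-M}$ and $\|g_j\|\ge G_k$. Taking the maximum of (3.1) over these $j$ gives

$$F_{k+1}\le F_{k-M}-c\gamma_2^{-M}\delta_kG_k. \tag{3.2}$$

This telescopes to

$$c\gamma_2^{-M}\sum_{k\ge M}\delta_kG_k\le(M+1)(f_0-\inf f).$$

For the same $j$ we have $\delta_k\le\gamma_2^M\delta_j\le\gamma_2^Mc_3\|g_j\|$. Thus $\delta_k\le\gamma_2^Mc_3G_k$, and so $\sum\delta_k^2<\infty$. Q.E.D.

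We can now prove Theorem 3.1 of [11].

**Theorem 3.1.** *Let $f$ be continuously differentiable, let $\Omega_0$ be compact, and let* A1–A3 *and* A5–A7 *hold. Put $e_k=\|\nabla f(x_k)-g_k\|$, and assume that*

$$\|s_k\|\to0\quad\text{implies}\quad e_k\to0. \tag{3.3}$$

*Then $\|g_k\|\to0$ and $\|\nabla f(x_k)\|\to0$.*

*Proof.* Since $\Omega_0$ is compact,

$$\omega(r)=\sup\{\|\nabla f(y)-\nabla f(x)\|:\ x\in\Omega_0,\ \|y-x\|\le r\}$$

tends to zero with $r$. Lemma 3.2 and (3.3) give $e_k\to0$, so it suffices to prove that $\nabla f(x_k)\to0$. For $k-M\le j\le k$ we have $\|g_j-\nabla f(x_k)\|\le e_j+\omega(\delta_{k-M}+\dots+\delta_k)$. Therefore $G_k-\|\nabla f(x_k)\|\to0$.

Suppose that $\|\nabla f(x_k)\|\ge3\varepsilon>0$ for infinitely many $k$. Fix $r>0$ with $\omega(r)\le\varepsilon$, and choose $K\ge M$ such that

$$\|\nabla f(x_K)\|\ge3\varepsilon,\qquad \sum_{k\ge K}\delta_kG_k\le\varepsilon r,\qquad G_k\ge\|\nabla f(x_k)\|-\varepsilon\quad(k\ge K).$$

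If $k\ge K$ and $G_j\ge\varepsilon$ for all $K\le j<k$, then $\|x_k-x_K\|\le\sum_{j=K}^{k-1}\delta_j\le r$, and hence $G_k\ge3\varepsilon-\omega(r)-\varepsilon\ge\varepsilon$. By induction,

$$\|g_k\|\ge G_k\ge\varepsilon\qquad\text{for all }k\ge K.$$

On the other hand, $\Delta_k\le\gamma_2\delta_{k-1}\to0$. By Lemma 3.1, for large $k$ the first radius tried is therefore $\Delta_k$, and $P_k(\Delta_k)\ge a\varepsilon\Delta_k$. For $w=w_k(\Delta_k)$, the mean value theorem gives

$$\left|\frac{f_k-f(x_k+w)}{P_k(\Delta_k)}-1\right|=\frac{|f(x_k+w)-\phi_k(w)|}{P_k(\Delta_k)}\le\frac{\kappa\,[e_k+\omega(\Delta_k)+\sigma_1\Delta_k]}{a\varepsilon}\to0.$$

So for all large $k$ the first trial passes (2.1), and $\delta_k=\Delta_k\ge\delta_{k-1}>0$. This contradicts $\delta_k\to0$. Q.E.D.

*Remark 3.1.* Compactness is used only to ensure that $f$ is bounded below and that $\omega(r)\to0$. The proof also covers approximate solutions $w$ of $(SP)$ with $\theta\delta\le\|w\|\le\delta$ and $f_k-\phi_k(w)\ge\theta P_k(\delta)$, for a fixed $\theta\in(0,1]$. One uses $f_k-\phi_k(w)$ as the predicted reduction, and replaces $c_1$ and $c_3$ by $\theta c_1$ and $c_3/\theta$.

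The proof of the main theorem is complete. We add the consequences for limit points, which are stated without proof in [11, Theorems 3.2–3.4]. In the next theorem, the argument for (a) follows [6] and the argument for (b) is Ostrowski's [9].

**Theorem 3.2.** *Under the hypotheses of Theorem* 3.1:

(a) *Every limit point of $\{x_k\}$ is stationary, and none is a local maximizer of $f$.*

(b) *If $\{x_k\}$ has an isolated limit point, it converges to that point. In particular, it converges if $\Omega_0$ contains only finitely many stationary points.*

*Proof.* (a) Let $x_{k_i}\to x^*$. Theorem 3.1 gives $\nabla f(x^*)=0$. By (3.2), every $F_k$ is strictly larger than $F^*=\lim F_k$, and $F^*\ge f(x^*)$ because $F_k\ge f_k$. The value $F_{k_i}$ is attained at an iterate at most $M$ steps before $x_{k_i}$. These iterates tend to $x^*$, since $s_k\to0$, and their values exceed $f(x^*)$.

(b) Let $x^*$ be an isolated limit point. For every sufficiently small $r>0$, the compact shell $r\le\|x-x^*\|\le2r$ contains no limit point, so it contains $x_k$ for only finitely many $k$. The steps are eventually shorter than $r$ and cannot cross the shell. The sequence visits the ball $\|x-x^*\|<r$ infinitely often, so it eventually stays there. The last assertion follows from (a) and compactness. Q.E.D.

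For the second order result, let $\lambda_1$ denote the smallest eigenvalue.

**A8.** There is $c_4>0$ such that $P_k(\delta)\ge-c_4\lambda_1(B_k)\delta^2$ for every $k$ and every $\delta>0$.

**Theorem 3.3.** *In addition to the hypotheses of Theorem* 3.1, *let $f$ be twice continuously differentiable, let $g_k=\nabla f(x_k)$ and $B_k=\nabla^2f(x_k)$, and let* A8 *hold. Let $x^*$ be a limit point of $\{x_k\}$.*

(a) *If $x^*$ is an isolated limit point, then $\nabla^2f(x^*)$ is positive semidefinite.*

(b) *If $\nabla^2f(x^*)$ is nonsingular, then it is positive definite and $x_k\to x^*$.*

*Proof.* (a) By Theorem 3.2, $x_k\to x^*$. Suppose that $\lambda_1(\nabla^2f(x^*))<-\beta<0$. For large $k$, A8 gives $P_k(\delta)\ge c_4\beta\delta^2$ for all $\delta$, which forces $\ell_k=\infty$. The first radius tried is then $\Delta_k$, and $\Delta_k\to0$. For $w=w_k(\Delta_k)$, Taylor's theorem gives $f(x_k+w)-\phi_k(w)=o(\Delta_k^2)$. Hence the first trial passes (2.1) for all large $k$. Again $\delta_k\ge\delta_{k-1}>0$, contradicting $\delta_k\to0$.

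(b) Here $x^*$ is an isolated zero of $\nabla f$, and hence an isolated limit point. Apply (a) and Theorem 3.2(b). Q.E.D.

*Remark 3.2.* In [11], A5 is stated for all radii, while the range of radii in A8 is not specified. Theorem 3.3 fails if A8 is required only at the radii that the algorithm tries. To see this, use the Euclidean norm and take

$$f(u,v)=\tfrac12u^2+\tfrac12(v^2-1)^2,\qquad x_0=(1,0)^T,\qquad\Delta_0=\bar\Delta=1,$$

with exact derivatives and with $\Gamma^k$ the segment from $0$ to $-g_k/\|B_k\|$. On the axis $v=0$ the model is exact and $B_k=\mathrm{diag}(1,-2)$. Every first trial is accepted, so $x_k=(2^{-k},0)^T$ and $\delta_k=2^{-k-1}$. Assumptions A1–A7 of [11] hold with $c_1=c_2=c_3=\frac12$ and $\sigma_1=2$, and $P_k(\delta_k)=-\frac34\lambda_1(B_k)\delta_k^2$. Yet the limit is a nondegenerate saddle point. Theorems 3.1 and 3.2 do not involve A8.

## 4. Concluding Remarks

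The proof of Theorem 3.1 rests on the two sides of the radius update (2.3). The bound $\Delta_{k+1}\le\gamma_2\delta_k$ makes the decrease over a memory window telescope, so the radii tend to zero and the iterates cannot leave the neighbourhood of a nonstationary limit point. The bound $\Delta_{k+1}\ge\delta_k$ prevents the radii from tending to zero in such a neighbourhood. The argument does not cover methods that may enlarge the radius by an unbounded factor, for example by resetting it at each iteration.
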